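# Optimal convergence rates for a continuous-discrete feedback particle filter with balanced noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Luo, Shi and Yau (2022) bounded the $L^p$ error of a continuous-discrete feedback particle filter (FPF) by a sampling term of order $N^{-1/2}$ and terms caused by the numerical control. We improve the sampling order by correlating the Brownian motions of the particles. Each particle still follows the state equation and the feedback update, with no weights and no resampling between observations. On $\mathbb R^d$, when the drift, the exact control and the test function have $r$ bounded derivatives, the convergence exponent is $\min\{1/2+r/d,1\}$, with an arbitrarily small loss if $r\ge d/2$. This exponent is optimal. For smooth periodic systems we compute the gain from the particles, assume nothing about the exact control, and obtain the rate $N^{-1/2}(\log N/N)^{r/d}$ for every $r$, uniformly in time. For analytic periodic data the rate is $\exp(-cN^{1/(d+1)})$.

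**Keywords:** Optimal filtering; feedback particle filter; continuous-discrete system; convergence rate; vector balancing

## 1. Introduction

Stochastic filtering tracks a hidden Markov state from noisy measurements as they arrive. The best estimate in mean square is a conditional expectation, so the task is to propagate a conditional distribution. For linear Gaussian systems the Kalman filter does this exactly (Kalman, 1960). For nonlinear systems the usual tool is the particle filter (Gordon et al., 1993). Its error with $N$ particles is of order $N^{-1/2}$, uniformly in time for mixing signals (Del Moral & Guionnet, 2001). Weighted filters of this kind can be accelerated by quasi-Monte Carlo points (Gerber & Chopin, 2015) or by kernel herding (Lacoste-Julien et al., 2015).

The FPF of Yang et al. (2013, 2014) replaces weights by a feedback control. In the linear Gaussian case its error is well understood, and the process noise can even be replaced by a deterministic feedback (Taghvaei & Mehta, 2021). For nonlinear continuous-discrete systems, Chen et al. (2022, Theorem 3.2) modified the prediction step and proved

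$$\mathbb E\big|(\pi^N_{n|n},\phi)-(\pi_{n|n},\phi)\big|^p\le AN^{-p/2}+B\gamma_{n,p}+C\gamma_{n,p}^{1/p}. \tag{1}$$

Here $\phi$, $\phi^p$ and the exact control are Lipschitz, $\gamma_{n,p}$ measures the $p$-th power of the control error, and the constants grow exponentially in $n$.

Related work bounds the error of particular gain approximations (Taghvaei et al., 2020; Wang et al., 2026). Convergence to the algorithm's own mean-field limit is known for the diffusion-map FPF (Pathiraja & Stannat, 2021) and, at the Monte Carlo rate, for transport ensemble filters (Jorgensen et al., 2026). To our knowledge, no rate faster than $N^{-1/2}$ has been proved for a nonlinear FPF.

The question of this paper is how accurate $N$ equally weighted feedback particles can be. We modify the prediction step in a different way, call the result the *balanced FPF*, and prove the following.

- Under the hypotheses of Chen et al. on the drift and the control, and for an initial law with all moments, the right side of (1) becomes $AN^{-p/2-p/d}+B\gamma_{n,p}$ for every Lipschitz $\phi$ when $d\ge3$. Theorem 3.1 covers every dimension and every order of smoothness.
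- For periodic systems, with the gain computed from the particles, the hypotheses on the exact control are removed and the bound is uniform in time. For smooth $\phi$ the sampling error decays faster than any power of $N$ (Theorem 3.2).
- The algebraic exponents in both theorems cannot be increased (Proposition 5.1).

Two mechanisms drive the proofs.

(1) The driving noises have a state-dependent correlation matrix that nearly annihilates smooth functions of the particle positions. Coupling diffusions while preserving their marginals is a known way to reduce variance (Nüsken & Pavliotis, 2019; Bras & Pagès, 2023; Farell, 2026). Our choice of matrix comes from discrepancy theory. Lemma 3.1 is a smooth version of the vector Komlós theorem (Nikolov, 2013; see also Chewi et al., 2021). Its ridge form follows Harshaw et al. (2024), and its hypothesis is akin to the coherence condition of Saunderson et al. (2012).

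(2) On the torus, the cancellation can be made exponentially strong in the inverse of the largest gap in the ensemble. A supermartingale, analogous to the Gaussian decoupling inequality of Klein et al. (1982), shows that the gaps remain of the same order as for independent particles.

**Notations.** We write $(\nu,\phi)=\int\phi\,d\nu$, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ and $\langle x\rangle=1+|x|$. For an integer $r\ge1$, set $[\phi]_r=\sum_{1\le|\beta|\le r}\|\partial^\beta\phi\|_\infty$, with weak derivatives. Thus $[\phi]_1<\infty$ means that $\phi$ is Lipschitz. Positive constants $C,c$ may change from line to line and never depend on $N\ge2$.

Section 2 recalls the FPF. Section 3 defines the balanced FPF and states the theorems, which are proved in Section 4. Section 5 gives lower bounds and Section 6 concludes. Analytic estimates are collected in the Appendix.

## 2. Preliminary

Consider the system

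$$dX_t=a(X_t)\,dt+dB_t,\qquad Y_n=h(X_{t_n})+W_n,\qquad t_n=n\Delta t. \tag{2}$$

Here $X_t\in\mathbb R^d$, $X_0\sim\pi_{0|0}$, $a$ is Lipschitz and $h\in C^2(\mathbb R^d;\mathbb R^m)$. The Brownian motion $B$, the standard Gaussian vectors $W_n$ and $X_0$ are independent.

We fix the observed values $y_1,y_2,\dots$, so that $\mathbb E$ refers to the randomness of the algorithm. The constants in (1) also depend on these values, through the normalizing factors in Bayes' rule.

Let $P_\tau$ be the semigroup of $X$, and put $P=P_{\Delta t}$. With $\ell_n=y_n^Th-\frac12|h|^2$ and $\Psi_n(\rho)=e^{\ell_n}\rho/(\rho,e^{\ell_n})$, the optimal filter satisfies

$$\pi_{n|n-1}=\pi_{n-1|n-1}P,\qquad \pi_{n|n}=\Psi_n(\pi_{n|n-1}).$$

### 2.1 Theoretical feedback particle filter

Given a density $\rho$ and $\lambda\in[0,1]$, let $\rho^\lambda$ be the density proportional to $e^{\lambda\ell_n}\rho$. Consider the Poisson equation

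$$\nabla\cdot(\rho^\lambda\nabla\eta)=-\big(F-(\rho^\lambda,F)\big)\rho^\lambda. \tag{3}$$

Let $K_j=\nabla\eta$ for $F=h_j$, and let $\Omega=\nabla\eta$ for $F=-\sum_jK_j\cdot\nabla h_j$. With $K=[K_1,\dots,K_m]$ and $\hat h=(\rho^\lambda,h)$, the control of Yang et al. (2014) is

$$f_n[\rho](x,\lambda)=K\Big[y_n-\frac{h+\hat h}{2}\Big]+\frac12\Omega. \tag{4}$$

It satisfies $\partial_\lambda\rho^\lambda+\nabla\cdot(\rho^\lambda f_n[\rho])=0$. Hence, when it is uniformly Lipschitz in $x$, its flow from $\lambda=0$ to $\lambda=1$ carries $\rho$ to $\Psi_n(\rho)$.

The theoretical FPF starts from independent samples and alternates independent copies of the state equation with the flow of the *exact control* $f_n=f_n[\pi_{n|n-1}]$. Its particles are independent with law $\pi_{n|n}$. Its mean squared error is therefore exactly $\mathrm{Var}_{\pi_{n|n}}(\phi)/N$.

### 2.2 Standard feedback particle filter

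In practice $f_n$ is replaced by a numerical control $\tilde f_n$, which may depend on the present and past ensembles. The update is

$$\frac{dS^i_n}{d\lambda}=\tilde f_n(S^i_n,\lambda),\qquad S^i_n(0)=X^i_{t_n^-},\qquad X^i_{t_n}=S^i_n(1). \tag{5}$$

We keep this step. The empirical measures at times $t$, $t_n^-$ and $t_n$ are denoted by $\pi^N_t$, $\pi^N_{n|n-1}$ and $\pi^N_{n|n}$. The $\sigma$-algebra $\mathcal G_n$ is the history of the algorithm through the $n$-th update.

## 3. The convergence analysis of balanced FPF

### 3.1 Balanced FPF

Let $\mathsf k$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. We call it *admissible* for $\mathbf x=(x_1,\dots,x_N)$ if

$$2g(x_i)^2\le\|g\|_{\mathcal H}^2+\sum_{l\ne i}g(x_l)^2\qquad\text{for all } i \text{ and all } g\in\mathcal H. \tag{6}$$

This holds for every $\mathbf x$ when $\sup_x\mathsf k(x,x)\le1/2$.

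**Lemma 3.1.** *Let $G=(\mathsf k(x_i,x_l))_{i,l}$. There is exactly one diagonal matrix $\Lambda$ such that $G+\Lambda\succ0$ and $\Sigma=(G+\Lambda)^{-1}$ has unit diagonal. The matrix $\Sigma$ is a smooth function of $G$. If (6) holds, then $\Sigma\preceq2I$, and for every function $F$,*

$$\sum_{i,l}F(x_i)\Sigma_{il}F(x_l)\le\mathcal E(F;\mathbf x):=\inf_{g\in\mathcal H}\Big\{2\sum_i(F-g)(x_i)^2+\|g\|^2_{\mathcal H}\Big\}. \tag{7}$$

**Proof.** On $\{\Lambda:G+\Lambda\succ0\}$, the function $\mathrm{tr}(G+\Lambda)-\log\det(G+\Lambda)$ has compact sublevel sets. Its gradient is $(1-\Sigma_{ii})_i$, and its Hessian $(\Sigma_{il}^2)_{i,l}$ is positive definite. This gives existence and uniqueness, and the implicit function theorem gives smoothness.

Assume (6), and take any diagonal $\Lambda$ with entries $\Lambda_i\in[\frac12,1]$. Write $\mathsf k_i=\mathsf k(x_i,\cdot)$. Then

$$\frac1{((G+\Lambda)^{-1})_{ii}}=\min_{z_i=1}z^T(G+\Lambda)z=\Lambda_i+\vartheta_i(\Lambda),$$

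where $\vartheta_i(\Lambda)$ is the squared distance in $\mathcal H\oplus\mathbb R^{N-1}$ from $(\mathsf k_i,0)$ to the span of $(\mathsf k_l,\sqrt{\Lambda_l}\,\mathbf e_l)$, $l\ne i$. The orthogonal complement of this span consists of the vectors $\big(g,(-g(x_l)/\sqrt{\Lambda_l})_{l\ne i}\big)$. Therefore

$$0\le\vartheta_i(\Lambda)=\sup_{g\ne0}\frac{g(x_i)^2}{\|g\|_{\mathcal H}^2+\sum_{l\ne i}g(x_l)^2/\Lambda_l}\le\frac12 .$$

By Brouwer's theorem, $\Lambda\mapsto(1-\vartheta_i(\Lambda))_i$ has a fixed point in $[\frac12,1]^N$. There $(G+\Lambda)^{-1}$ has unit diagonal, so uniqueness gives $\Sigma^{-1}\succeq G+\frac12I$.

Finally, for any $g\in\mathcal H$, the left side of (7) equals

$$\sup_z\Big\{2\sum_iz_iF(x_i)-z^T\Sigma^{-1}z\Big\}\le\sup_z\Big\{2\sum_iz_i(F-g)(x_i)-\tfrac12|z|^2\Big\}+\sup_{w\in\mathcal H}\big\{2\langle g,w\rangle-\|w\|_{\mathcal H}^2\big\}.$$

The last two suprema are the two terms in (7). ∎

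Suppose that each $\mathbf x$ is assigned an admissible kernel whose matrix $G$ is locally Lipschitz in $\mathbf x$. Let $\Sigma(\mathbf x)$ be the matrix of Lemma 3.1.

**Algorithm 1 (Balanced FPF).** Choose the initial particles as specified in Section 3.2 or 3.3. For $n=1,2,\dots$:

1. *Prediction.* With independent $d$-dimensional Brownian motions $B^l$, solve on $[t_{n-1},t_n)$
$$dX^i_t=a(X^i_t)\,dt+d\tilde B^i_t,\qquad d\tilde B^i_t=\sum_l\big(\Sigma(\mathbf X_t)^{1/2}\big)_{il}\,dB^l_t. \tag{8}$$
2. *Updating.* Apply (5).

The diffusion coefficient in (8) is bounded and locally Lipschitz, so there is a unique strong solution. Since $\Sigma_{ii}=1$, Lévy's theorem shows that each $\tilde B^i$ is a standard Brownian motion. Thus each particle solves the state equation exactly.

### 3.2 Error analysis

On $\mathbb R^d$ we use the kernel

$$\mathsf k_N(x,x')=\sum_{j=0}^J\frac{e^{-2^j|x-x'|}}{4(1+J-j)^2},\qquad J=\lceil d^{-1}\log_2N\rceil, \tag{9}$$

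with Hilbert space $\mathcal H_N$. It is admissible because $\mathsf k_N(x,x)\le\pi^2/24<1/2$.

The initial ensemble is obtained by repeated halving, as in Dwivedi and Mackey (2024) and Bansal and Jiang (2024). We use the following theorem of Bansal et al. (2019). Given finitely many vectors $v_i$ of norm at most one in a Hilbert space, the Gram–Schmidt walk produces random signs $\sigma_i$ such that

$$\mathbb E\exp\Big\langle w,\sum_i\sigma_iv_i\Big\rangle\le e^{C\|w\|^2}\quad\text{for all }w, \tag{10}$$

where $C$ is absolute. After multiplication by a common independent random sign, each $\sigma_i$ is symmetric.

Draw $2^{\lceil\log_2N\rceil}N$ independent points from $\pi_{0|0}$, and halve the list until $N$ remain. To halve $x_1,\dots,x_{2N'}$, apply the walk to

$$v_i=\tfrac12\big(\mathbf e_i,\ \mathsf k_{N'}(x_{2i-1},\cdot)-\mathsf k_{N'}(x_{2i},\cdot)\big)\in\mathbb R^{N'}\oplus\mathcal H_{N'}.$$

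Keep $x_{2i-1}$ if $\sigma_i=1$, and $x_{2i}$ otherwise.

Fix integers $n,r\ge1$ and a number $p\ge2$.

**Assumption 3.1.** We have $[a]_r<\infty$. For $k\le n$, the exact control exists and satisfies $\int_0^1|f_k(0,\lambda)|\,d\lambda+\sup_\lambda[f_k(\cdot,\lambda)]_r<\infty$.

**Assumption 3.2.** For $k\le n$, the control errors $\epsilon^i_k=\int_0^1|\tilde f_k-f_k|(S^i_k(\lambda),\lambda)\,d\lambda$ are bounded by a constant $\Gamma$.

**Assumption 3.3.** The law $\pi_{0|0}$ has moments of all orders.

Define

$$\gamma_{n,p}=\max_{k\le n}\mathbb E\Big[\Big(\frac1N\sum_i\epsilon^i_k\Big)^p\Big]. \tag{11}$$

**Remark 3.1.** For $r=1$ and fixed observations, Assumptions 3.1 and 3.2 follow from the hypotheses of Chen et al. (2022), and (11) is at most their $\gamma_{n,p}$. Assumption 3.3 is the only additional hypothesis. We do not need their condition on $\phi^p$, which excludes $\phi(x)=x_1$.

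**Theorem 3.1 (Main Theorem).** *Suppose that Assumptions 3.1–3.3 hold, and let $0<s\le r$ with $s<d/2$. There are constants $A_n,B_n$, independent of $N$, $\phi$ and $\gamma_{n,p}$, such that the balanced FPF satisfies*

$$\mathbb E\big|(\pi^N_{n|n},\phi)-(\pi_{n|n},\phi)\big|^p\le[\phi]_r^p\Big(\frac{A_n}{N^{p/2+ps/d}}+B_n\gamma_{n,p}\Big). \tag{12}$$

The algorithm does not depend on $r$, $s$, $p$ or $\phi$. Taking $r=1$ gives the direct comparison with (1).

**Corollary 3.1.** *Let Assumptions 3.1–3.3 hold with $r=1$, and let $\phi$ be Lipschitz. The $L^p$ error is $O(N^{-1/2-1/d}+\gamma_{n,p}^{1/p})$ if $d\ge3$. It is $O(N^{-1+\varepsilon}+\gamma_{n,p}^{1/p})$ for every $\varepsilon>0$ if $d\le2$.*

### 3.3 Periodic systems with the gain computed from the particles

We now replace Assumptions 3.1–3.3 by a condition on the model alone.

**Assumption 3.4.** The functions $a,h$ are $C^\infty$ and $2\pi$-periodic, and the state is read on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The law $\pi_{0|0}$ is the image of the uniform law under a smooth diffeomorphism $T_0$.

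Every smooth positive density is such an image (Moser, 1965). The transition density $\kappa(x,x')$ of $P$ is smooth and positive on $\mathbb T^d\times\mathbb T^d$. Let $Q(x,\varepsilon)$ be the closed cube of radius $\varepsilon$ about $x$. The *degree* of a frequency $z\in\mathbb Z^d$ is $|z|_1$.

*Initial particles.* With $b=\lfloor N^{1/d}\rfloor$, take $X^i_0=T_0\big(\frac{2\pi i}{N}(1,b,\dots,b^{d-1})\big)$.

*Kernel.* Let $D(\mathbf x)=\max_x\min_i|x-x_i|_\infty$ be the fill distance, and let $c_0=3^{-d}/128$. Set

$$\mathsf k_{\mathbf x}(x,x')=c_0e^{c_0/D(\mathbf x)}\sum_{z\in\mathbb Z^d}e^{-2|z|_1}e^{\mathrm iz\cdot(x-x')}. \tag{13}$$

Since $D$ is Lipschitz and $D\ge cN^{-1/d}$, the matrix $G$ is Lipschitz in $\mathbf x$.

**Lemma 3.2.** *The kernel (13) is admissible for $\mathbf x$.*

**Proof.** We use $\sum_ze^{-|z|_1}\le3^d$. If $D>1/5$, then $\mathsf k_{\mathbf x}(x,x)\le1/2$, which suffices.

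Let $D\le1/5$ and $g=\sum\hat g_ze^{\mathrm iz\cdot x}\in\mathcal H$, so that $\|g\|_{\mathcal H}^2=c_0^{-1}e^{-c_0/D}\sum|\hat g_z|^2e^{2|z|_1}$. Let $S=\|g\|_\infty=|g(x^*)|$. We may assume $\|g\|_{\mathcal H}^2<2S^2$, since otherwise (6) is immediate. For $R=1/(60D)$, the Cauchy–Schwarz inequality gives

$$\sum_{|z|_1>R}|\hat g_z|\le\big(2c_03^de^{c_0/D-R}\big)^{1/2}S\le S/8.$$

By Bernstein's inequality, the part of $g$ of degree at most $R$ is $\frac98RS$-Lipschitz for $|\cdot|_\infty$. Hence on $Q(x^*,13D)$,

$$|g|\ge S\Big(1-\frac14-\frac98\cdot\frac{13}{60}\Big)\ge\frac S2 .$$

This cube contains nine disjoint cubes of radius $D$, and each contains a particle. Thus $\sum_{l\ne i}g(x_l)^2\ge8S^2/4=2S^2$. ∎

*Control.* As in Wang et al. (2026), we first estimate the density and then solve the Poisson equations. Fix $b_*$ so large that $\kappa\ge2/b_*$ and $\sup_x\|\kappa(x,\cdot)\|_{C^{d+1}}\le b_*/2$. Let $\mathcal D$ be the set of smooth probability densities with $\rho\ge1/b_*$ and $\|\rho\|_{C^{d+1}}\le b_*$. Put

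$$\check\rho_n(x)=\frac1{(2\pi)^dN}\sum_i\sum_{|z|_1\le M}e^{\mathrm iz\cdot(x-X^i_{t_n^-})},\qquad M=N^{1/(d+1)}. \tag{14}$$

Let $\hat\rho_n=\check\rho_n$ if $\check\rho_n\in\mathcal D$, and let $\hat\rho_n$ be the uniform density otherwise. In (5) use any periodic field with

$$\sup_\lambda\|\tilde f_n(\cdot,\lambda)-f_n[\hat\rho_n](\cdot,\lambda)\|_{C^1}\le\gamma\le1. \tag{15}$$

Unlike (11), $\gamma$ does not involve the unknown posterior. It is the tolerance of a solver for linear elliptic equations with known smooth coefficients, and $\gamma=0$ is allowed.

**Theorem 3.2.** *Suppose that Assumption 3.4 holds, and let $p\ge2$.*

*(i) For every integer $r\ge1$ there are $C$ and $\theta\in(0,1)$ such that, for all $n\ge1$, $N\ge2$, observations and periodic $\phi$,*

$$\big\|(\pi^N_{n|n}-\pi_{n|n},\phi)\big\|_p\le\Xi_n[\phi]_r\Big(\frac1{\sqrt N}\Big(\frac{\log N}N\Big)^{r/d}+\gamma\Big), \tag{16}$$

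*where $\Xi_n=\sum_{k=0}^n\theta^{n-k}\exp(e^{C(1+|y_k|)})$ and $y_0=0$. The sequence $\Xi_n$ is bounded if the observations are bounded. For observations generated by (2), $\sup_n\Pr(\Xi_n>R)\to0$ as $R\to\infty$.*

*(ii) If $a,h,T_0,\phi$ are real-analytic and $|y_k|\le R$ for $k\le n$, then*

$$\big\|(\pi^N_{n|n}-\pi_{n|n},\phi)\big\|_p\le C\big(e^{-cN^{1/(d+1)}}+\gamma\big), \tag{17}$$

*where $C,c$ may depend on $R$ and $\phi$, but not on $n$, $N$ or $\gamma$.*

## 4. Proof of the main theorems

Both proofs rest on one estimate for the prediction error $\xi_k=\pi^N_{k|k-1}-\pi^N_{k-1|k-1}P$. Let $\psi$ be a $\mathcal G_{k-1}$-measurable Lipschitz function, and put $u_\tau=P_\tau\psi$. For $\tau>0$ this is a classical solution of the backward Kolmogorov equation, with bounded gradient. Itô's formula gives

$$(\xi_k,\psi)=\frac1N\sum_i\int_{t_{k-1}}^{t_k}\nabla u_{t_k-t}(X^i_t)\cdot d\tilde B^i_t .$$

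The covariation of $\tilde B^i$ and $\tilde B^l$ is $\Sigma_{il}I_d\,dt$. The Burkholder–Davis–Gundy inequality, (7) and Minkowski's inequality therefore yield

$$\|(\xi_k,\psi)\|_p^2\le\frac C{N^2}\sum_{l=1}^d\int_0^{\Delta t}\big\|\mathcal E(\partial_lu_\tau;\mathbf X_{t_k-\tau})\big\|_{p/2}\,d\tau. \tag{18}$$

### 4.1 Proof of Theorem 3.1

In this subsection constants may depend on $n$ and $\Gamma$.

**1. Initialization.** Let $[\psi]_r\le1$ and, without loss of generality, $\psi(0)=0$. Each point survives a halving with conditional probability $1/2$. So the empirical measure of every intermediate list has expectation $\pi_{0|0}$.

Consider the halving from $2N'$ to $N'$ points. For any $g\in\mathcal H_{N'}$, the average of $\psi$ changes by

$$\frac1{N'}\Big\langle w,\sum_i\sigma_iv_i\Big\rangle,\qquad w=\Big(\big((\psi-g)(x_{2i-1})-(\psi-g)(x_{2i})\big)_i,\ g\Big).$$

By Lemma A.1, we may apply Lemma A.2 to $F=\psi$ with $e_j=C$. The resulting $g$ gives

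$$\|w\|^2\le C(N')^{-2s/d}\sum_{i=1}^{2N'}\langle x_i\rangle^{2q}.$$

By (10), Jensen's inequality and Assumption 3.3, the change has $L^p$ norm at most $C(N')^{-1/2-s/d}$.

The first list has at least $N^2$ independent points, so its $L^p$ error is $O(1/N)$. Summing over $N'=N,2N,4N,\dots$ gives

$$\|(\pi^N_{0|0}-\pi_{0|0},\psi)\|_p\le CN^{-1/2-s/d}.$$

**2. Prediction.** Let $T_k$ be the time-one map of $f_k$. Gronwall's inequality, applied to the flow and its derivatives, gives $[T_k]_r\le C$ and

$$|X^i_{t_k}-T_k(X^i_{t_k^-})|\le C\epsilon^i_k. \tag{19}$$

Hence $\langle X^i_{t_k}\rangle\le C\langle X^i_{t_k^-}\rangle$. Between updates each particle solves the state equation. It follows that $\sup_{t\le t_n}\mathbb E(\pi^N_t,\langle x\rangle^{pq})\le C$.

Let $[\psi]_r\le1$. By Lemma A.1, Lemma A.2 applies to $F=\partial_lu_\tau$ with $e_j=Ce_j(\tau)$. It gives

$$\mathcal E(\partial_lu_\tau;\mathbf X_t)\le CN^{1-2s/d}(\pi^N_t,\langle x\rangle^{2q})\Big(\sum_j2^{-\delta|J-j|}e_j(\tau)\Big)^2 .$$

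The functions $e_j$ are bounded in $L^2(0,\Delta t)$ uniformly in $j$, so the last sum is bounded in $L^2(0,\Delta t)$ uniformly in $J$. By (18),

$$\|(\xi_k,\psi)\|_p\le CN^{-1/2-s/d}. \tag{20}$$

**3. Updating.** Define $\phi_n=\phi$ and $\phi_{k-1}=P(\phi_k\circ T_k)$. By the chain rule and Lemma A.1, both $[\phi_k]_r$ and $[\phi_k\circ T_k]_r$ are at most $C[\phi]_r$.

Since $T_k$ carries $\pi_{k|k-1}$ to $\pi_{k|k}$, we have $(\pi_{n|n},\phi)=(\pi_{0|0},\phi_0)$. Telescoping gives

$$\begin{aligned}(\pi^N_{n|n}-\pi_{n|n},\phi)={}&(\pi^N_{0|0}-\pi_{0|0},\phi_0)+\sum_{k=1}^n(\xi_k,\phi_k\circ T_k)\\&+\sum_{k=1}^n\frac1N\sum_i\big[\phi_k(X^i_{t_k})-\phi_k(T_k(X^i_{t_k^-}))\big].\end{aligned}$$

Step 1 and (20) bound the first two terms in $L^p$ by $C[\phi]_rN^{-1/2-s/d}$. By (19), the last has $L^p$ norm at most $C[\phi]_r\gamma_{n,p}^{1/p}$. Taking $p$-th powers proves (12). ∎

### 4.2 Proof of Theorem 3.2

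Constants are now independent of time. We write $Z_k$ for a number $\exp(e^{C(1+|y_k|)})$, where $C$ may increase from line to line. In case (ii), $Z_k$ is bounded by a constant. Put $\varepsilon_N=N^{-1/2}(\log N/N)^{r/d}$. Let $E_R(F)$ be the uniform distance from $F$ to the trigonometric polynomials of degree at most $R$.

Let $\tilde T_k$ be the time-one map of $\tilde f_k$, and set $\tilde T_0=T_0$. By (15) and Lemma A.3, $\tilde T_k$ is onto and $Z_k$-Lipschitz for $|\cdot|_\infty$.

**1. Initialization.** Let $\pi^N_{0|-1}$ be the empirical measure of the lattice before $T_0$ is applied. If $0<|z|_1<b$, the integer $z_1+z_2b+\dots+z_db^{d-1}$ is nonzero and has modulus less than $N$. So the lattice integrates trigonometric polynomials of degree at most $b-1$ exactly, and

$$|(\pi^N_{0|0}-\pi_{0|0},\psi)|\le2E_{b-1}(\psi\circ T_0). \tag{21}$$

Every half-open $b$-adic interval of length $b^{-d}$ contains a number $i/N$ modulo one. Reading its $d$ digits shows that each of the $b^d\ge2^{-d}N$ grid cubes of side $2\pi/b$ contains a lattice point. Hence $N\pi^N_{0|-1}(Q)\ge cN|Q|-C$ for every cube $Q$.

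**2. Prediction.**

*2.1 The gaps of the ensemble.* Fix $t=t_{k-1}+\tau$ with $0<\tau\le\Delta t$, using left limits at $t_k$. For a cube $Q$ and $\vartheta\in[0,1]$, let $v_\sigma=P_\sigma e^{-2\vartheta1_Q}$. Consider the bounded process $\prod_iv_{t-t'}(X^i_{t'})^{1/2}$ for $t'\in[t_{k-1},t)$.

Put $S=\sum_i|\nabla\log v_{t-t'}(X^i_{t'})|^2$. The logarithm of the process has drift $-S/4$. Since $\Sigma\preceq2I$, its quadratic variation grows at rate at most $S/2$. The process is therefore a supermartingale.

Almost surely no particle lies on $\partial Q$ at time $t$. Letting $t'\uparrow t$ and using $(1-e^{-2\vartheta})/2\ge\vartheta/3$, we obtain

$$\mathbb E\big[e^{-\vartheta N\pi^N_t(Q)}\,\big|\,\mathcal G_{k-1}\big]\le\exp\Big(-\frac{\vartheta N}3(\pi^N_{k-1|k-1},P_\tau1_Q)\Big). \tag{22}$$

Taking $\tau=\Delta t$ and using $\kappa\ge c$ gives

$$\mathbb E\,e^{-\vartheta N\pi^N_{k|k-1}(Q)}\le Ce^{-c\vartheta N|Q|}. \tag{23}$$

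By Step 1, this also holds for $k=0$.

Write $L=Z_{k-1}$ and $D_t=D(\mathbf X_t)$. We claim that

$$\Pr(D_t>L\varepsilon)\le C\varepsilon^{-2d}e^{-cN\varepsilon^d},\qquad\varepsilon>0. \tag{24}$$

Since $D_t\le\pi$, we may assume $L\varepsilon\le\pi$. Put $\varepsilon'=L\varepsilon/2$ and $R=\max\{\varepsilon',\sqrt\tau\}$. If $D_t>L\varepsilon$, then one of at most $C\varepsilon^{-d}$ fixed cubes $Q(x,\varepsilon')$ is empty.

For $\tau\le\Delta t$, the density of $P_\tau$ is at least $c\tau^{-d/2}$ between points at $|\cdot|_\infty$-distance at most $2\sqrt\tau$ (Aronson, 1968). Consequently

$$P_\tau1_{Q(x,\varepsilon')}\ge c(\varepsilon'/R)^d1_{Q(x,R)}.$$

The set $\tilde T_{k-1}^{-1}Q(x,R)$ contains a cube of radius $R/L$. It therefore contains a cell of a fixed partition of $\mathbb T^d$ into at most $C\varepsilon^{-d}$ cubes $Q'$, each of volume at least $c(R/L)^d$. By (22) with $\vartheta=1$, followed by (23),

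$$\Pr\big(\pi^N_t(Q(x,\varepsilon'))=0\big)\le\sum_{Q'}\mathbb E\,e^{-c(\varepsilon'/R)^dN\pi^N_{k-1|k-2}(Q')}\le C\varepsilon^{-d}e^{-cN\varepsilon^d}.$$

A union bound proves (24). Integrating this tail bound gives $\|D_t\|_{p'}\le C_{p'}\bar D$ for every finite $p'$, where $\bar D=L(\log N/N)^{1/d}$.

*2.2 The prediction error.* Put $M_t=c_0/(4D_t)$. In (7), take for $g$ a best uniform approximation to $F$ of degree at most $M_t$. Then $\|g\|_\infty\le2\|F\|_\infty$, and Parseval's identity gives

$$\mathcal E(F;\mathbf X_t)\le2NE_{M_t}(F)^2+Ce^{-2M_t}\|F\|_\infty^2. \tag{25}$$

Let $\psi$ be $\mathcal G_{k-1}$-measurable with $[\psi]_r\le1$, and let $F=\partial_lu_\tau$. The block $\Pi_jF$ of Lemma A.1 has degree at most $C2^j$, and periodicity removes the weight $\langle x\rangle$. Keeping the blocks with $C2^j\le M_t$ shows that

$$E_{M_t}(F)\le C\sum_j2^{-jr}e_j(\tau)\min\{1,(2^jD_t)^{r+1}\}.$$

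We take the norm in $L^p$ and then in $L^2(d\tau)$, with $t=t_k-\tau$. The result is at most

$$C\sum_j2^{-jr}\min\{1,(2^j\bar D)^{r+1}\}\le C\bar D^r.$$

Also $e^{-M_t}\le CD_t^r$. Thus (18) and (25) give, for every $r$,

$$\|(\xi_k,\psi)\|_p\le Z_{k-1}N^{-1/2}(\log N/N)^{r/d}. \tag{26}$$

In case (ii), suppose instead that $[\psi]_1\le CM$, and that $\psi$ is holomorphic and bounded by $Ce^M$ on a fixed complex strip. Lemma A.4 then gives $E_R(F)\le Ce^{M-cR}$.

For a sufficiently small constant $c_1$, (25) is at most $CNM^2e^{-2M}$ on the event $\{D_t\le c_1/M\}$. By (24) and $N=M^{d+1}$, the complement has probability at most $CM^{2d}e^{-cM}$. On the complement, the choice $g=0$ gives $\mathcal E\le CNM^2$. Hence

$$\|(\xi_k,\psi)\|_p\le Ce^{-cM}. \tag{27}$$

**3. Updating.** Let $\rho_k=\pi^N_{k-1|k-1}P$ and $\nu_k=\Psi_k(\rho_k)$. Now let $T_k$ denote the time-one map of $f_k[\rho_k]$. It is $\mathcal G_{k-1}$-measurable and carries $\rho_k$ to $\nu_k$. By Lemma A.3 and Gronwall's inequality, $[T_k]_r\le Z_k$.

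By the choice of $b_*$, the event $\check\rho_k\notin\mathcal D$ forces $\|\check\rho_k-\rho_k\|_{C^{d+1}}\ge c$. Therefore, in all cases,

$$\|\hat\rho_k-\rho_k\|_{C^{d+1}}\le CM^{d+1}\sum_{|z|_1\le M}|(\xi_k,e^{\mathrm iz\cdot x})|+C\sum_{|z|_1>M}|z|^{d+1}|(\rho_k,e^{\mathrm iz\cdot x})|.$$

Apply (26), with a large integer $r'$ in place of $r$, to the first sum. Use the smoothness of $\kappa$ for the second. The $L^p$ norm of the right side is at most

$$Z_{k-1}M^{2d+1}\big(M(\log N/N)^{1/d}\big)^{r'}+CM^{-r'}.$$

Since $MN^{-1/d}=N^{-1/(d(d+1))}$, this is at most $Z_{k-1}\varepsilon_N$ when $r'$ is large enough. In case (ii), (27) and Lemma A.4 give the bound $Ce^{-cM}$.

By Lemma A.3, (15) and Gronwall's inequality,

$$\|\tilde T_k-T_k\|_\infty\le Z_k\big(\|\hat\rho_k-\rho_k\|_{C^{d+1}}+\gamma\big).$$

Moreover,

$$(\pi^N_{k|k}-\nu_k,\psi)=(\xi_k,\psi\circ T_k)+(\pi^N_{k|k-1},\psi\circ\tilde T_k-\psi\circ T_k).$$

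Thus, for $\mathcal G_{k-1}$-measurable $\psi$ with $[\psi]_r\le1$,

$$\|(\pi^N_{k|k}-\nu_k,\psi)\|_p\le Z_{k-1}Z_k(\varepsilon_N+\gamma). \tag{28}$$

In case (ii), let $\psi$ take values in a bounded analytic family, as defined in the Appendix. Then so does $\psi\circ T_k$, by Lemma A.4, and (27) replaces the right side of (28) by $C(e^{-cM}+\gamma)$.

**4. Summation over time.** We use the telescoping argument of Del Moral and Guionnet (2001). Define

$$U_nF=F,\qquad U_kF=P(e^{\ell_{k+1}}U_{k+1}F),\qquad V_k(\nu)=\frac{(\nu,U_k\phi)}{(\nu,U_k1)}.$$

Set $\nu_0=\pi_{0|0}$. Since $V_k(\nu_k)=V_{k-1}(\pi^N_{k-1|k-1})$ for $k\ge1$,

$$(\pi^N_{n|n}-\pi_{n|n},\phi)=\sum_{k=0}^n\big[V_k(\pi^N_{k|k})-V_k(\nu_k)\big].$$

The term $k=n$ is covered by (28).

Let $w_k$ be the probability density proportional to $e^{\ell_k}U_k1$, and let $\varphi_k=U_k\phi/U_k1$. Then $\varphi_k=P(w_{k+1}\varphi_{k+1})/Pw_{k+1}$. This averaging kernel dominates $(\min\kappa/\max\kappa)\,w_{k+1}$. Hence $\operatorname{osc}\varphi_k\le\theta^{n-k}\operatorname{osc}\phi$ for some $\theta\in(0,1)$ depending only on $\kappa$.

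For $k<n$, we have

$$V_k(\pi^N_{k|k})-V_k(\nu_k)=\frac{(\pi^N_{k|k}-\nu_k,\psi_k)}{(\pi^N_{k|k},Pw_{k+1})},\qquad\psi_k=P\big(w_{k+1}(\varphi_{k+1}-V_k(\nu_k))\big).$$

The denominator is at least $\min\kappa$. The function $\psi_k$ is $\mathcal G_{k-1}$-measurable, and is deterministic for $k=0$.

The number $V_k(\nu_k)$ is an average of $\varphi_{k+1}$. So $\psi_k$ is the integral of $\kappa(\cdot,x')$ against a signed measure of total variation at most $\theta^{n-k-1}\operatorname{osc}\phi$. In particular, $[\psi_k]_{r'}\le C_{r'}\theta^{n-k}[\phi]_1$ for every $r'$.

Apply (28) for $k\ge1$, and (21) with $r'$ large for $k=0$. Since $Z_{k-1}Z_k\le Z_{k-1}^2+Z_k^2$, summing gives (16). In case (ii), the functions $\theta^{k-n}\psi_k$ lie in a bounded analytic family by Lemma A.4, and the same sum gives (17).

Finally, under (2) we have $|Y_k|\le\|h\|_\infty+|W_k|$. So every $\Xi_n$ is stochastically dominated by $\sum_{j\ge0}\theta^j\exp(e^{C'(1+|W_{j+1}|)})$. Since $e^{C'|W_1|}$ is integrable, $e^{C'|W_j|}=o(j)$ almost surely, and this series converges almost surely. This proves the last assertion of (i). ∎

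## 5. Sharpness

The first bound below is the classical argument of Bakhvalov (1959). The second explains why the exponent on $\mathbb R^d$ stops at one.

**Proposition 5.1.** *Let $\pi$ be a probability measure and $\mu$ a random probability measure supported on at most $N$ points. Put*

$$\mathrm{err}=\sup\{\|(\mu-\pi,\phi)\|_2:\ \|\phi\|_\infty\le1,\ [\phi]_r\le1\}.$$

*(i) If $\pi$ has a density bounded below by a positive constant on some cube, then $\mathrm{err}\ge cN^{-1/2-r/d}$.*

*(ii) If $\pi$ is a nondegenerate Gaussian law on $\mathbb R^d$ and $\mu$ consists of $N$ equally weighted particles, then $\mathrm{err}\ge cN^{-1}e^{-C\sqrt{\log N}}$.*

**Proof.** (i) Choose $2N$ disjoint subcubes of side comparable to $N^{-1/d}$. Put in each a rescaled smooth bump $\psi_l\ge0$ of height $cN^{-r/d}$, so that every $\phi=\sum_l\pm\psi_l$ is an allowed test function. The average of $\mathbb E(\mu-\pi,\phi)^2$ over the signs is $\mathbb E\sum_l(\mu-\pi,\psi_l)^2$. At least $N$ subcubes contain no atom of $\mu$, and each contributes at least $cN^{-2-2r/d}$.

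(ii) Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Choose $t$ with $\pi(x_1>t)=1/(2N)$. If some particle has $x_1\ge t+1$, the error for $\zeta(x_1-t)$ is at least $1/(2N)$. Otherwise, the error for $\zeta(x_1-t-1)$ is at least

$$\pi(x_1>t+2)\ge cN^{-1}e^{-C\sqrt{\log N}}.$$

One of the two cases has probability at least $1/2$. Rescaling $\zeta$ by a constant completes the proof. ∎

For a linear Gaussian system the exact control is affine, so Theorem 3.1 applies for every $r$, and both parts of the proposition apply to $\pi_{n|n}$. Thus the exponent $\min\{1/2+r/d,1\}$ is optimal among all equally weighted filters. On the torus, part (i) shows that (16) is optimal up to the logarithm, even among weighted filters.

## 6. Conclusion

Correlating the driving noises raises the convergence exponent of the continuous-discrete FPF from $1/2$ to the best value available to $N$ equally weighted particles. For periodic systems this holds uniformly in time, with a gain computed from the ensemble.

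On $\mathbb R^d$, the regularity of the exact control and the accuracy of its approximation remain hypotheses, as in Chen et al. (2022). As there, time discretization is not analyzed. Our bounds measure accuracy per particle rather than per operation: evaluating $\Sigma$ is a convex problem in $N$ variables, with Newton steps of cost $O(N^3)$. We do not claim that the logarithm in (16) or the exponent $1/(d+1)$ in (17) is sharp.

## References

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22, 607–694.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation: *J. Complexity*, 31 (2015), 502–516.

Bansal, N., Dadush, D., Garg, S., & Lovett, S. (2019). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory of Computing*, 15(21), 1–27.

Bansal, N., & Jiang, H. (2024). Quasi-Monte Carlo beyond Hardy–Krause. arXiv:2408.06475.

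Bras, P., & Pagès, G. (2023). Policy gradient optimal correlation search for variance reduction in Monte Carlo simulation and maximum optimal transport. arXiv:2307.12703.

Chen, X., Luo, X., Shi, J., & Yau, S. S.-T. (2022). General convergence result for continuous-discrete feedback particle filter. *Int. J. Control*, 95(11), 2972–2986.

Chewi, S., Gerber, P., Rigollet, P., & Turner, P. (2021). Gaussian discrepancy: a probabilistic relaxation of vector balancing. arXiv:2109.08280.

Del Moral, P., & Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 37, 155–194.

Dwivedi, R., & Mackey, L. (2024). Kernel thinning. *J. Mach. Learn. Res.*, 25.

Farell, R. (2026). How should parallel Langevin chains share noise? arXiv:2611.19784.

Gerber, M., & Chopin, N. (2015). Sequential quasi Monte Carlo. *J. R. Stat. Soc. B*, 77, 509–579.

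Gordon, N. J., Salmond, D. J., & Smith, A. F. M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F*, 140, 107–113.

Harshaw, C., Sävje, F., Spielman, D. A., & Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.*, 119, 2934–2946.

Jorgensen, F. J. N., Baptista, R., Hoffmann, F., & Marzouk, Y. (2026). Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346.

Kalman, R. E. (1960). A new approach to linear filtering and prediction problems. *J. Basic Eng.*, 82, 35–45.

Klein, A., Landau, L. J., & Shucker, D. S. (1982). Decoupling inequalities for stationary Gaussian processes. *Ann. Probab.*, 10, 702–708.

Lacoste-Julien, S., Lindsten, F., & Bach, F. (2015). Sequential kernel herding: Frank–Wolfe optimization for particle filtering. *AISTATS*.

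Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120, 286–294.

Nikolov, A. (2013). The Komlós conjecture holds for vector colorings. arXiv:1301.4039.

Nüsken, N., & Pavliotis, G. A. (2019). Constructing sampling schemes via coupling: Markov semigroups and optimal transport. *SIAM/ASA J. Uncertain. Quantif.*, 7, 324–382.

Pathiraja, S., & Stannat, W. (2021). Analysis of the feedback particle filter with diffusion map based approximation of the gain. arXiv:2109.02761.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A., & Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 33, 1395–1416.

Taghvaei, A., & Mehta, P. G. (2021). An optimal transport formulation of the ensemble Kalman filter. *IEEE Trans. Automat. Control*, 66, 3052–3067.

Taghvaei, A., Mehta, P. G., & Meyn, S. P. (2020). Diffusion map-based algorithm for gain function approximation in the feedback particle filter. *SIAM/ASA J. Uncertain. Quantif.*, 8, 1090–1117.

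Wang, R., Sun, P., & Luo, X. (2026). Error estimates of the gain approximation by Hermite–Galerkin method in feedback particle filter. arXiv:2604.02735.

Yang, T., Blom, H. A. P., & Mehta, P. G. (2014). The continuous-discrete time feedback particle filter. *American Control Conference*, 648–653.

Yang, T., Mehta, P. G., & Meyn, S. P. (2013). Feedback particle filter. *IEEE Trans. Automat. Control*, 58, 2465–2480.

## Appendix. Some technical lemmas

Fix a smooth radial function $0\le\chi\le1$ equal to $1$ on $\{|x|\le1\}$ and to $0$ on $\{|x|\ge2\}$. Let $\Pi_0$ be the Fourier multiplier with symbol $\chi(\omega)$. For $j\ge1$, let $\Pi_j$ have symbol $\chi(2^{-j}\omega)-\chi(2^{1-j}\omega)$. Then $F=\sum_j\Pi_jF$ pointwise for continuous $F$ of at most linear growth. Put

$$e_j(\tau)=1+2^j(1+4^j\tau)^{-2},\qquad\text{so that}\qquad\int_0^{\Delta t}e_j(\tau)^2\,d\tau\le2\Delta t+1.$$

**Lemma A.1.** *Let $[a]_r<\infty$, $[\psi]_r\le1$ and $u_\tau=P_\tau\psi$. For $0<\tau\le\Delta t$, $j\ge0$ and $|\beta|\le d$, we have $[u_\tau]_r\le C$ and*

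$$|\partial^\beta\Pi_j(\psi-\psi(0))|\le C\langle x\rangle2^{j(|\beta|-r)},\qquad|\partial^\beta\Pi_j\nabla u_\tau|\le C\langle x\rangle2^{j(|\beta|-r)}e_j(\tau).$$

**Proof.** We may assume that $a,\psi$ are smooth, since mollification preserves the hypotheses and the corresponding $u_\tau$ converge uniformly.

The noise is additive. So Gronwall's inequality bounds the derivatives of orders $1,\dots,r$ of the stochastic flow by a deterministic constant. This gives $[u_\tau]_r\le C$. Both estimates for $j=0$ follow, because $\Pi_0$ is convolution with a Schwartz function.

Let $j\ge1$ and $H_t=e^{t\Delta/2}$. The symbol of $\Pi_j$ is supported in an annulus. For every integer $k\ge0$ and every multi-index $\beta$, we can therefore write

$$\partial^\beta\Pi_jH_t=2^{j(|\beta|-k)}\sum_{|\beta'|=k}A_{\beta'}\partial^{\beta'},$$

where $A_{\beta'}$ has symbol $m_{\beta'}(2^{-j}\omega)e^{-t|\omega|^2/2}$ for a fixed $m_{\beta'}\in C_c^\infty(\mathbb R^d\setminus\{0\})$.

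Every Schwartz seminorm of $m_{\beta'}(\omega)e^{-4^jt|\omega|^2/2}$ is $O((1+4^jt)^{-2})$. Also $\langle x-x'\rangle\le\langle x\rangle\langle x'\rangle$. Hence, if the derivatives of $w$ of order $k$ are bounded by $C\langle x\rangle$, then

$$|\partial^\beta\Pi_jH_tw|\le C\langle x\rangle2^{j(|\beta|-k)}(1+4^jt)^{-2}. \tag{A1}$$

The first estimate is (A1) with $t=0$ and $k=r$. For the second, use Duhamel's formula

$$u_\tau=H_\tau\psi+\int_0^\tau H_{\tau-t}(a\cdot\nabla u_t)\,dt.$$

Apply (A1) with one extra derivative, taking $k=r$ in the first term and $k=r-1$ in the second. The time integral contributes a factor of at most $4^{-j}$. ∎

**Lemma A.2.** *Let $0<s<d/2$. There are $q\ge1$ and $\delta>0$ with the following property. Let $F$ be continuous, of at most linear growth, and let $(e_j)$ be a bounded sequence such that*

$$|\partial^\beta\Pi_jF|\le\langle x\rangle2^{j(|\beta|-s)}e_j\qquad(j\ge0,\ |\beta|\le d).$$

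*Put $\bar e=\sum_j2^{-\delta|J-j|}e_j$. Then some $g\in\mathcal H_N$ satisfies*

$$|F-g|\le C\langle x\rangle^qN^{-s/d}\bar e,\qquad\|g\|_{\mathcal H_N}\le CN^{1/2-s/d}\bar e.$$

**Proof.** The Fourier transform of $e^{-|x|}$ is a multiple of $(1+|\omega|^2)^{-(d+1)/2}$. Since $(d+1)/2\le d$, the norm associated with this kernel is at most a multiple of the $H^d$ norm. Scaling, and keeping only the $j$-th summand of (9), we obtain

$$\|w\|_{\mathcal H_N}\le C(1+J-j)2^{jd/2}\sum_{|\beta|\le d}2^{-j|\beta|}\|\partial^\beta w\|_{L^2},\qquad0\le j\le J.$$

Let $\alpha=(d/2-s)/(d+2)$ and $R_j=2^{\alpha(J-j)}$. Set $g_j=\chi(\cdot/R_j)\Pi_jF$ and $g=\sum_{j\le J}g_j$. Then

$$\begin{aligned}\|g_j\|_{\mathcal H_N}&\le C(1+J-j)2^{j(d/2-s)}R_j^{d/2+1}e_j\\&=C2^{J(d/2-s)}(1+J-j)2^{-(J-j)(d/2-s)/2}e_j.\end{aligned}$$

Next, $1-\chi(x/R_j)\le(\langle x\rangle/R_j)^{2s/\alpha}$. With $q=1+2s/\alpha$, this gives

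$$|F-g|\le\langle x\rangle\sum_{j>J}2^{-js}e_j+\langle x\rangle^q\sum_{j\le J}2^{-2s(J-j)-js}e_j\le\langle x\rangle^q2^{-Js}\sum_j2^{-s|J-j|}e_j.$$

Take $\delta=\min\{s,(d/2-s)/4\}$ and use $2^J\asymp N^{1/d}$. ∎

**Lemma A.3.** *Under Assumption 3.4, uniformly in $\lambda$, in $\rho,\rho'\in\mathcal D$ and in probability measures $\nu$,*

$$\|f_k[\rho]\|_{C^1}\le e^{C(1+|y_k|)},\qquad\|f_k[\nu P]\|_{C^j}\le e^{C_j(1+|y_k|)}\quad(j\ge1),$$

$$\|f_k[\rho]-f_k[\rho']\|_\infty\le e^{C(1+|y_k|)}\|\rho-\rho'\|_{C^{d+1}}.$$

**Proof.** On the torus, (3) has a smooth solution, unique up to a constant, by the Lax–Milgram theorem and elliptic regularity. Let $\mathcal L=\Delta+\nabla\log\rho^\lambda\cdot\nabla$. For smooth $\eta$ with zero Lebesgue mean,

$$\int|\nabla\eta|^2\rho^\lambda=-\int\eta\,(\mathcal L\eta)\,\rho^\lambda.$$

Since $\max\rho^\lambda/\min\rho^\lambda\le e^{C(1+|y_k|)}$, Poincaré's inequality gives $\|\nabla\eta\|_{L^2}\le e^{C(1+|y_k|)}\|\mathcal L\eta\|_{L^2}$. Furthermore,

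$$\|\nabla\eta\|_{H^{j+1}}\le C\|\mathcal L\eta\|_{H^j}+C\|\nabla\log\rho^\lambda\|_{C^j}\|\nabla\eta\|_{H^j}.$$

By induction,

$$\|\nabla\eta\|_{H^{j+1}}\le e^{C(1+|y_k|)}\|\mathcal L\eta\|_{H^j}, \tag{A2}$$

where $C$ depends on $\rho$ only through bounds on $1/\rho$ and $\|\rho\|_{C^{j+1}}$.

Apply (A2) first to the columns of $K$ and then to $\Omega$. With $j=d$, the embedding $H^{d+1}\subset C^1$ gives the first bound. All derivatives of $\nu P$ are bounded uniformly in $\nu$, so taking $j$ large gives the second.

If $\eta,\eta'$ solve (3) with data $(\rho,F)$ and $(\rho',F')$, then

$$\mathcal L(\eta-\eta')=\nabla\log(\rho'/\rho)\cdot\nabla\eta'-(F-F')+(\rho^\lambda,F)-(\rho'^\lambda,F').$$

Both $\|\nabla\log(\rho'/\rho)\|_{C^d}$ and $\|\rho^\lambda-\rho'^\lambda\|_{L^1}$ are at most $C\|\rho-\rho'\|_{C^{d+1}}$. Applying (A2) with $j=d$, again to $K$ and then to $\Omega$, gives the third bound. ∎

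A *bounded analytic family* is a set of periodic functions that extend holomorphically to a common strip $\{|\operatorname{Im}x|_\infty<\delta\}$ with a common bound. Equivalently, their Fourier coefficients obey a common exponentially decaying bound.

**Lemma A.4.** *Let $a,h$ be periodic and real-analytic, and let $|y_k|\le R$.*

*(a) The functions $\kappa(x,\cdot)$, $\kappa(\cdot,x')$ and $f_k[\nu P](\cdot,\lambda)$, over all real $x,x'$ and all $k,\nu,\lambda$, form a bounded analytic family.*

*(b) For each $\delta>0$ there is $\delta'>0$ with the following property. If $\psi$ is holomorphic and bounded on the strip of width $\delta$, then $P_\tau\psi$ for $\tau\le\Delta t$ and $\psi\circ T$ are holomorphic with the same bound on the strip of width $\delta'$. Here $T$ is the time-one map of any $f_k[\nu P]$.*

**Proof.** (a) For $w(z)=\min\{e^{\delta|z|_1},\bar w\}$ with $\bar w>1$, the norm $\|F\|_w=\sum_zw(z)|\hat F_z|$ is submultiplicative and finite on smooth functions. All estimates below are uniform in $\bar w$, which is then sent to infinity.

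Let $u_t$ solve the forward or backward Kolmogorov equation, starting from the smooth transition density at time $\Delta t/2$. Use the weight $w_t$ with $\delta t$ in place of $\delta$. For small $\delta$ and $t\le\Delta t/2$,

$$\frac d{dt}\|u_t\|_{w_t}\le\sum_zw_t(z)|\hat u_{t,z}|\big(C(1+|z|)-\tfrac12|z|^2\big)\le C'\|u_t\|_{w_t}.$$

This proves the assertion for $\kappa$, and hence for $\rho=\nu P$. Since $\rho\ge\min\kappa$ at real points, $\nabla\log\rho^\lambda$ also lies in a bounded analytic family.

For a solution of (3), splitting the frequencies at $|z|=R'$ gives

$$\|\nabla\eta\|_w\le C_{R'}\|\nabla\eta\|_{L^2}+\frac C{R'}\big(\|\nabla\log\rho^\lambda\|_w\|\nabla\eta\|_w+\|F\|_w\big).$$

Choose $\delta$ small and $R'$ large, absorb the term containing $\|\nabla\eta\|_w$, and use (A2). Applied to $K$ and then to $\Omega$, this proves (a).

(b) The fields $a$ and $f_k[\nu P]$ are real at real points. On a fixed strip their imaginary parts are therefore bounded by $C|\operatorname{Im}x|$. The Brownian noise is real and additive. By Gronwall's inequality, both flows extend holomorphically to a sufficiently thin strip and map it into the strip of width $\delta$, for every Brownian path. Composing with $\psi$ and taking expectations proves (b). ∎
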